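# Two Bets Expose Instantaneous Dependence in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Environment models in Model-Based Reinforcement Learning (MBRL) often sample the coordinates of the next state independently. Zhu et al. (2023) call such a model *lagged*. Their main theorem says that, when the true coordinates are dependent, some reward makes the lagged model and the true environment rank two given actions in opposite orders. They treat single-step problems, and multi-step problems under a condition called $G$-invariance. We prove both cases with one explicit reward. It makes the optimal state value zero in both models at once, so the optimal action values can be read from a $2\times2$ table. The proof needs no lemma, induction or perturbation. It covers every horizon and discount factor, without $G$-invariance.

## 1 Introduction

An MBRL agent fits a model of its environment and then plans in that model. A common design predicts each coordinate of the next state separately. Even with perfect predictions, this discards *instantaneous dependence*: the dependence among those coordinates given the current state and action.

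Zhu et al. (2023) ask when this omission changes the agent's decisions. Their main result (Theorems 4.9 and 4.10 there) is that, at any state and for any two actions, some reward makes the environment strictly prefer the first action and the lagged model strictly prefer the second.

Their single-step argument starts from a reward on which the models disagree and adjusts its sign. It then adds a function of one coordinate, with a coefficient tuned to reverse the preference. This requires a coordinate whose marginal law differs between the two actions, which the hypotheses do not guarantee. With several steps there is a further difficulty: changing the reward changes the optimal continuation in both models. They assume $G$-invariance for this case and argue by analogy.

In this paper we choose the reward so that the continuation contributes nothing. Each of the two actions places a bet on the next state. The first bet is fair in the environment and unfavorable in the lagged model. The second is fair in the lagged model and unfavorable in the environment. In either model the best an agent can do is break even, so only the first step matters.

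The contributions are as follows.

- One short proof gives both cases of the main theorem and removes $G$-invariance (Theorem 4.2).
- The same construction gives a strict loss of return from every initial distribution (Corollary 4.3).
- For finite-horizon or discounted problems, dependence under just one of the two actions suffices (Proposition 4.4).

## 2 Related Work

### 2.1 Model Error in Model-Based Reinforcement Learning

Grimm et al. (2020) show that a model needs to be correct only on the functions that planning uses. Bhamidipaty et al. (2026) fix the reward and study when two models order some pair of policies oppositely.

Two arguments are closest to ours. Amad and van der Schaar (2026, Theorem 3.1) reverse the ranking of two policies using an event whose probability the model gets wrong, and a threshold between the two probabilities. They take horizon one, or switch rewards off after the first step. We claim no gain over their argument in that case.

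Batra (2026, Theorem 4.2) treats finite discounted problems. He rewards one state-action pair with a function of the next state that has mean zero under one kernel and mean one under the other. All actions then tie under the first kernel, but not under the second. To obtain a strict reversal, one must still break the tie and control the resulting change in the optimal values.

Our proof differs from these in giving a strict reversal at every horizon, with a time-independent reward and no estimate of continuation values.

### 2.2 Reward Transformations

Skalse et al. (2023) study $S'$-redistribution, which preserves mean rewards under one kernel while allowing them to change under another. Knox et al. (2024, Theorem 3.1) observe that greedy behavior is optimal if the largest reward at every state is zero. Expressing a disagreement about probabilities as a bet is classical.

Both of our ingredients, centered rewards and a zero maximum, are therefore known. The step taken here is to obtain the zero maximum *in two models simultaneously, at different actions*. No result from these papers is assumed below.

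## 3 Preliminaries

### 3.1 Markov Decision Process (MDP)

The state space $\mathcal S=\mathcal S_1\times\dots\times\mathcal S_n$ is a product of Borel subsets of $\mathbb R$. The action space $\mathcal A$ is a Borel subset of a Euclidean space. Either may be finite. The true transition kernel is $P$, the discount factor is $\gamma\in[0,1]$, and the number of remaining steps is $T\in\{1,2,\dots,\infty\}$.

A reward is a measurable function $R(s,a,y)$ of the state, the action and the next state. This is the class that Zhu et al. use in their Lemma 4.8 and in the proofs of their Theorems 4.9 and 4.10. Those theorems fail if either $a$ or $y$ is dropped (Example A.1). Under a kernel $M$, the mean reward is
$$r_M(s,a)=\int R(s,a,y)\,M(dy\mid s,a).$$

A policy $\pi$ is a sequence of measurable maps $\pi_t:\mathcal S\to\mathcal A$. The arguments of Section 4.4 apply equally to randomized and history-dependent policies. Writing $X_t$ for the state at time $t$ under $M$ and $\pi$, we set
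$$V_M^\pi(s)=\sum_{0\le t<T}\gamma^t\,\mathbb E\big[r_M(X_t,\pi_t(X_t))\mid X_0=s\big],\qquad Q_M^*(s,a)=\sup_{\pi:\ \pi_0(s)=a}V_M^\pi(s).\tag{1}$$
The return from an initial distribution $\rho$ is $J_M(\pi)=\int V_M^\pi\,d\rho$.

We consider rewards for which these quantities are defined. The rewards in Section 4.4 have $r_M\le0$, so the series has a value in $[-\infty,0]$ even when $T=\infty$ and $\gamma=1$.

### 3.2 Instantaneous Dependence

The *lagged model* $\hat P(\cdot\mid s,a)$ is the product of the $n$ marginals of $P(\cdot\mid s,a)$. We say that $P$ has *instantaneous dependence at $(s,a)$* if the coordinates of the next state are not mutually independent, that is, if
$$P(\cdot\mid s,a)\ne\hat P(\cdot\mid s,a).$$
In Zhu et al., a kernel with instantaneous dependence satisfies this at every pair $(s,a)$; see their Section 4.2 and Corollary 4.2(4). We need it only at the pairs being compared.

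## 4 Theory

Section 4.1 states the problem. Sections 4.2 and 4.3 recover, for completeness, the exceptional case in which a lagged model does no harm. Section 4.4 proves the main theorem and does not depend on those two sections.

### 4.1 Problem Formulation

Fix a state $s$ and actions $a_0,a_1$. Following Zhu et al., put
$$\alpha=Q_P^*(s,a_0)-Q_P^*(s,a_1),\qquad \beta=Q_{\hat P}^*(s,a_0)-Q_{\hat P}^*(s,a_1)-\alpha,$$
and define
$$\mathcal D_R(s,a_0,a_1)=\{R:\ 0<\alpha<-\beta\}.$$
These are the rewards for which $P$ strictly prefers $a_0$ and $\hat P$ strictly prefers $a_1$. The main theorem asserts that this set is nonempty. The actions must be distinct, since otherwise $\alpha=0$.

The lagged model is *optimality-consistent* if its optimal policies are also optimal in the environment, and *optimality-inconsistent* otherwise.

### 4.2 The properties of a lagged model

Call a set of coordinates *free* if they are mutually independent under every $P(\cdot\mid s,a)$. Let $\mathcal V$ consist of finite sums of functions, each depending on one free set and integrable under every $P(\cdot\mid s,a)$. This is the class that Zhu et al. describe by $G_F\equiv0$. They phrase it through independence of pairs, but mutual independence is needed (Example A.2).

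For a measurable map $u:\mathcal S\to\mathcal A$, write $(P_uF)(s)=\int F(y)\,P(dy\mid s,u(s))$. A free set has the same joint law in both models, so
$$P_uF=\hat P_uF\qquad\text{for all }F\in\mathcal V.\tag{2}$$
The kernel $P$ is *$G$-invariant* if $P_u\mathcal V\subseteq\mathcal V$ for every $u$.

### 4.3 The conditions for optimality-consistency

The next statement is Theorem 4.6 of Zhu et al. The proof is a policy-by-policy form of theirs, and an instance of value equivalence (Grimm et al., 2020).

**Theorem 4.1.** *Let $P$ be $G$-invariant and let $R=R(s,a)$. Suppose that $R_u:=R(\cdot,u(\cdot))$ lies in $\mathcal V$ for every $u$. Then every policy has the same value in both models. In particular, $\beta=0$ for all $(s,a_0,a_1)$.*

*Proof.* As a function of the initial state, the expected reward at step $t$ is $P_{\pi_0}\cdots P_{\pi_{t-1}}R_{\pi_t}$. By $G$-invariance, each operator here acts on a member of $\mathcal V$. By (2), each $P$ can therefore be replaced by $\hat P$, working from right to left. Substitute in (1). ∎

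### 4.4 The conditions for optimality-inconsistency

**Theorem 4.2 (main theorem).** *Let $a_0\ne a_1$, and let $P$ have instantaneous dependence at $(s,a_0)$ and $(s,a_1)$. Then one reward with values in $[-1,1]$ belongs to $\mathcal D_R(s,a_0,a_1)$ for every $T$ and $\gamma$. Under this reward, the unique optimal action at $s$ is $a_0$ in $P$ and $a_1$ in $\hat P$.*

*Proof.* Write $P_i=P(\cdot\mid s,a_i)$ and $\hat P_i=\hat P(\cdot\mid s,a_i)$. Since $P_i\neq\hat P_i$, they differ on some event $E_i$. Passing to complements if necessary, we have
$$\delta_0:=P_0(E_0)-\hat P_0(E_0)>0,\qquad \delta_1:=\hat P_1(E_1)-P_1(E_1)>0.$$
Define
$$R(s,a_0,y)=\mathbf 1_{E_0}(y)-P_0(E_0),\qquad R(s,a_1,y)=\mathbf 1_{E_1}(y)-\hat P_1(E_1).\tag{3}$$
Let $R=-1$ for any other action at $s$, and $R=0$ at all other states. The mean rewards of the two actions at $s$ are
$$\begin{array}{c|cc} & a_0 & a_1\\ \hline r_P & 0 & -\delta_1\\ r_{\hat P} & -\delta_0 & 0\end{array}$$

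No mean reward is positive in either model, so the terms with $t\ge1$ in (1) are at most zero. They all vanish if the agent continues with $a_0$ throughout in $P$, or with $a_1$ throughout in $\hat P$. Hence $Q_P^*=r_P$ and $Q_{\hat P}^*=r_{\hat P}$. This identifies the optimal actions, and the table gives
$$0<\alpha=\delta_1<\delta_0+\delta_1=-\beta.\qquad∎$$

The case $T=1$ is Theorem 4.9 of Zhu et al. The case of general $T$ contains their Theorem 4.10. It also covers kernels that are not $G$-invariant, for which they give experimental evidence. The proof uses only $P_i\ne\hat P_i$, so it applies to any model that is wrong at the two pairs.

Placing the same bets at every state gives a loss of return, even if no single state has positive probability.

**Corollary 4.3.** *Let $a_0\ne a_1$, and let $P$ have instantaneous dependence at $(s,a_0)$ and $(s,a_1)$ for every $s$. Then one reward with values in $[-1,1]$ belongs to $\mathcal D_R(s,a_0,a_1)$ for all $s$. For every $\rho$, $T$ and $\gamma$, both models have optimal policies, and every optimal policy of $\hat P$ is strictly suboptimal in $P$. Scaling the reward makes the loss arbitrarily large.*

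If only one of the two actions has dependence, a single bet with a larger stake suffices.

**Proposition 4.4.** *Let $a_0\ne a_1$ and $K:=\sum_{0\le t<T}\gamma^t<\infty$. If $P$ has instantaneous dependence at $(s,a_0)$ or at $(s,a_1)$, then $\mathcal D_R(s,a_0,a_1)\ne\emptyset$. For $T=1$, the converse also holds.*

Both extensions are proved in the appendix.

## 5 Conclusion

Two bets, each fair in one model and unfavorable in the other, reduce the multi-step theorem of Zhu et al. to four one-step expectations. The horizon, the discount factor and $G$-invariance play no part. As in the original theorem, the reward is chosen with knowledge of the dynamics. How much a lagged model loses on a reward fixed in advance is a separate question.

## Appendix A: Theory

### Proofs of the extensions

*Proof of Corollary 4.3.* List in a sequence the sets $\{y\in\mathcal S:y_j\le q_j\text{ for all }j\}$, for $q\in\mathbb Q^n$, together with their complements. Distinct probability measures differ on one of these sets. For each $s$ and $i$, let $E_i(s)$ be the first listed set that makes $\delta_i(s)>0$. Its index is measurable in $s$. Using (3) at every state, with $R=-1$ for the other actions, therefore defines a measurable reward.

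The table in the proof of Theorem 4.2 now holds at every state, and $Q_M^*=r_M$ follows for both models as before. Both optimal returns are zero, attained by always playing $a_0$ in $P$ and always playing $a_1$ in $\hat P$.

Let $\pi$ be optimal in $\hat P$. Its return there is zero and is a sum of nonpositive terms, so the first term vanishes. Thus its first action is $a_1$ almost surely. In $P$ the later terms are again nonpositive, so
$$J_P(\pi)\le-\int\delta_1(s)\,\rho(ds)<0.$$
Multiplying $R$ by $c>0$ preserves optimal policies and multiplies the loss by $c$. ∎

*Proof of Proposition 4.4.* Membership in $\mathcal D_R$ is unchanged when $(P,a_0)$ and $(\hat P,a_1)$ are exchanged, and we will not use the product form of $\hat P$. We may therefore assume $P_0\ne\hat P_0$. Choose $E_0$ and $\delta_0$ as in Theorem 4.2, and set
$$R(s,a_0,y)=\frac{K+1}{\delta_0}\big(\mathbf 1_{E_0}(y)-P_0(E_0)\big).$$
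Let $R=-1$ for all other actions at $s$, and $R=0$ at all other states.

No mean reward is positive in either model. In $P$, always playing $a_0$ earns zero, so $Q_P^*=r_P$ and $\alpha=1$. In $\hat P$, playing $a_0$ at $s$ has mean reward $-(K+1)$, while always playing $a_1$ earns at least $-K$. Hence
$$Q_{\hat P}^*(s,a_0)\le-(K+1)<-K\le Q_{\hat P}^*(s,a_1).$$

Conversely, if $T=1$ and $P_i=\hat P_i$ for both $i$, then $\beta=0$ for every reward. ∎

### Examples concerning the hypotheses

**Example A.1.** Let $\mathcal S=\{0,1\}^2$ and $K<\infty$. Let $\mu$ be uniform on $\mathcal S$ and let $\nu$ be uniform on $\{00,11\}$. Assign one of these two next-state laws to each action, regardless of the current state, and assign $\nu$ to at least one action. Any function $f_1(y_1)+f_2(y_2)$ has the same mean under both laws, so $P$ is $G$-invariant.

Give $a_0$ and $a_1$ the same law. Their continuation values then agree within each model, so
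$$\alpha=r_P(s,a_0)-r_P(s,a_1),\qquad \alpha+\beta=r_{\hat P}(s,a_0)-r_{\hat P}(s,a_1).$$

1. If every action has law $\nu$, there is dependence at every pair. Yet $\beta=0$ for all rewards $R(s,a)$, and $\alpha=0$ for all rewards $R(s,y)$. The main theorem thus needs rewards that depend on both the action and the next state.
2. If $a_0,a_1$ have law $\mu$ and a third action has law $\nu$, then $\beta=0$ for every reward. Dependence at some unrelated pair is thus not enough.

**Example A.2.** Let $\mathcal S=\{0,1\}^3$, $T=2$ and $\gamma=1$. From every state, let $a_0$ lead to a uniform string of even parity and $a_1$ to a uniform string of odd parity. All pairs of coordinates are independent. If free sets required only pairwise independence, every function would lie in $\mathcal V$, and the hypotheses of Theorem 4.1 would hold for every $R(s,a)$.

Take $R(s,a)=1$ when $s$ has even parity and $0$ otherwise. Then $\alpha=1$. The lagged model is uniform under both actions, so $\beta=-1$. Theorem 4.1 therefore requires mutual independence in the definition of a free set.
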